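\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{solution}{\begin{proof}[Solution]}{\end{proof}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Linear Convergence of the Penalty Approach to\\ Group-Sparse Feedback Linear-Quadratic Optimal Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li and Ni design group-sparse linear-quadratic (LQ) controllers by applying a proximal alternating linearized minimization (PALM) algorithm to a penalized semidefinite program with a group $\ell_0$ term. They prove convergence to a critical point, at a rate governed by an undetermined {\L}ojasiewicz exponent. This paper shows that the exponent is $1/2$, and that PALM converges linearly to a strict local minimizer, whenever the limiting closed loop has a block-diagonal Lyapunov matrix. This property is automatic for a feasible starting point once the penalty exceeds a polynomial threshold, and in that case we also obtain a global iteration bound. It is automatic for every penalty and every starting point if one linear constraint is moved from the penalty into the proximal step. The proof rests on a structural fact: the classical block-diagonal program for robust structured $\mathcal H_2$ control has a unique solution with quadratic growth whenever it is feasible. Neither strict complementarity nor nondegeneracy is assumed. A three-state example shows that unmodified PALM can be sublinear when the penalty is moderate.
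\end{abstract}

\section{Introduction}

Each nonzero block of a feedback gain is a communication link, so the design of a distributed controller must weigh performance against the number of such blocks. Consider the linear time-invariant system
\begin{equation*}
\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,
\end{equation*}
with $x\in\mathbb R^n$ and $u=-Kx\in\mathbb R^m$. If $K$ is stabilizing, its LQ cost is
\[
J(K)=\Tr\big((C-DK)W_c(C-DK)^\top\big),
\]
where $W_c$ is the closed-loop controllability Gramian. In the distributed LQ problem with fixed communication topology (DFT-LQ), one minimizes $J$ over gains with prescribed zero blocks. In the sparse feedback LQ problem (SF-LQ), the zero blocks are free and each link has a price $\gamma>0$.

Feng, Li and Ni (2025) \cite{FLN} treat both problems through one penalized program, which they solve by PALM. Their main results \cite[Theorems 4 and 5]{FLN} say that the iterates converge to a Karush-Kuhn-Tucker (KKT) point. The rate is linear if a {\L}ojasiewicz exponent $\theta$ is at most $1/2$, and $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise. Only $\theta<1$ is proved, so the guaranteed rate could be an arbitrarily small power of $1/k$. Remark 8 of \cite{FLN} suggests that $\theta=1/2$ under further conditions, which are not specified. We determine when one can rely on a linear rate.

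\subsection{Related Works}

\noindent\textbf{1) Distributed LQ Problem with Fixed Communication Topology.}
Geromel \textit{et al.} (1994) \cite{GBP} obtain a semidefinite program (SDP) by requiring a block-diagonal Lyapunov matrix. Ma \textit{et al.} (2021) \cite{Ma} and Yang \textit{et al.} (2023) \cite{Yang} develop first-order solvers for it. For a single plant and no structural constraint, the Lyapunov inequality may be replaced by an equation, and Mohammadi \textit{et al.} (2022) \cite{MZSJ} prove that the resulting problem is strongly convex on sublevel sets. This replacement is not available for a structured Lyapunov matrix or for several plants.

\noindent\textbf{2) Sparse Feedback LQ Problem.}
Lin \textit{et al.} (2013) \cite{LFJ} promote sparsity by ADMM, and Feng \textit{et al.} (2024) \cite{FNZ} study $\ell_1$ and $\ell_0$ penalties in the SDP variables. The closest work after \cite{FLN} is its companion \cite{FLN2}. It shows that stationary points in the relative interior of the domain are local minimizers and solve a DFT-LQ problem. It also proves convergence of Douglas-Rachford splitting, assuming that the iterates stay in a region where a value function is smooth. That theorem states no rate.

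\noindent\textbf{3) First-Order Nonconvex Optimization and Error Bounds.}
The iteration used in \cite{FLN} is due to Bo\c{t} \textit{et al.} (2019) \cite{BCN}, and is a relative of the method of Bolte \textit{et al.} (2014) \cite{BST}. Rates in terms of $\theta$ go back to Attouch and Bolte (2009) \cite{AB}. For convex functions, $\theta=1/2$ is equivalent to quadratic growth \cite{BNPS}, and calculus rules transfer this exponent to $\ell_0$ models and merit functions \cite{LP,WPB}. The difficulty is to prove quadratic growth for an SDP. The general results use strict complementarity or nondegeneracy \cite{AHO,DU,YLP}. Without such hypotheses only H\"older bounds hold in general; see Sturm (2000) \cite{Sturm} and Pataki (2026) \cite{Pataki}.

\subsection{Contributions}

\noindent\textbf{1) Contributions for LQ Problem.}
\begin{itemize}
\item Every feasible DFT-LQ program has a unique solution with quadratic growth (Theorem \ref{thm:qg} and Corollary \ref{cor:exact}). This holds for any topology and any number of uncertainty vertices, with a constant polynomial in natural bounds on the data. The main new ingredient is the trace identity \eqref{eq:trace}.
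\item From a feasible start, a finite penalty already yields an exactly group-sparse, robustly stabilizing gain (Theorem \ref{thm:global}).
\end{itemize}

\noindent\textbf{2) Contributions for Nonconvex Optimization.}
\begin{itemize}
\item We prove linear convergence of PALM to a strict local minimizer, on a larger parameter range than that of \cite{FLN} (Theorem \ref{thm:main}). For the algorithm of \cite{FLN} this holds when the penalty is large and the limiting topology is feasible. After a small change in the splitting, both conditions can be dropped.
\item From a feasible start, all but $O(\log(1/\epsilon))$ iterates lie within $\epsilon$ of a strict local minimizer, with a polynomial prefactor (Theorem \ref{thm:global}).
\item For the algorithm of \cite{FLN}, the condition on the penalty cannot be removed (Example \ref{ex}).
\end{itemize}
As in the analysis of \cite{FLN}, proximal steps are exact and rates count outer iterations. We do not claim that the topology found is globally optimal.

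\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The condition number of $S\succ0$ is $\kappa(S)$, and $\iota_{\mathscr D}$ is the indicator function of a set $\mathscr D$. The inputs are split into $s$ groups and the states into $t$ groups. For an $n\times n$ matrix $X$, let $X_{\rm d}$ be its block-diagonal part, $X_{\rm o}=X-X_{\rm d}$, and $X_{\rm u}$ its strictly upper block part.

A \emph{topology} is a set $\omega\subseteq[s]\times[t]$. For $Y\in\mathbb R^{m\times n}$, $\supp Y$ is the set of its nonzero blocks, and $Y_\omega$ is obtained by setting the blocks outside $\omega$ to zero. Note that
\begin{equation}\label{eq:module}
(YT)_\omega=Y_\omega T\qquad\text{for every block-diagonal }T\in\mathbb R^{n\times n}.
\end{equation}

\subsection{SF-LQ Formulation}

The following hypotheses are contained in Assumptions 1 and 2 of \cite{FLN}. They are in force throughout.

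\begin{assumption}
We have $C^\top D=0$, and the matrices $R_x=C^\top C$, $R_u=D^\top D$ and $\Sigma=B_1B_1^\top$ are positive definite. The pair $(A,B_2)$ lies in the convex hull of given vertices $(A_i,B_{2,i})$, $i\in[M]$.
\end{assumption}

Let $p=n+m$ and $R=\diag(R_x,R_u)$. For $W\in\mathbb R^{p\times p}$, let $X$, $Y$, $Z$ denote its upper-left $n\times n$, lower-left $m\times n$ and lower-right $m\times m$ blocks. Put
\begin{gather*}
\Theta_i(W)=A_iX-B_{2,i}Y+(A_iX-B_{2,i}Y)^\top+\Sigma,\\
\mathscr C=\{W\in\mathbb S^p_+:\Theta_i(W)\preceq0,\ i\in[M]\},\qquad
\mathscr C_{\rm d}=\{W\in\mathscr C:X_{\rm o}=0\}.
\end{gather*}
The sign of $B_{2,i}$ corresponds to $u=-Kx$, as in \cite{FLN2}. The \emph{gain} of $W\in\mathscr C$ is $YX^{-1}$; Lemma \ref{lem:bounds} shows that it is well defined. If $W\in\mathscr C_{\rm d}$, the gain has the same support as $Y$. The SF-LQ program of \cite{FLN} is
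\begin{equation}\label{eq:SF}
\min_{W\in\mathscr C_{\rm d}}~\langle R,W\rangle+\gamma|\supp Y|.
\end{equation}

To track constants, fix a cost level $\alpha>0$ and set
\[
L=\max_i\big\|[A_i\ \ B_{2,i}]\big\|_2,\qquad
\chi=\max\{2,\ \alpha,\ L,\ \|R\|_2,\ \|R^{-1}\|_2,\ \|\Sigma^{-1}\|_2\}.
\]
We write $a\lesssim b$ if $a\le\chi^d b$ for an absolute constant $d$. The value of $d$ may change between statements.

\begin{lemma}\label{lem:bounds}
Let $W\in\mathscr C$ and $\langle R,W\rangle\le\alpha$. Then $X\succ0$, and each of $\Tr W$, $\|X^{-1}\|_2$, $\|YX^{-1}\|$, $\|\Theta_i(W)\|_2$ and $\|R_x\|$ is $\lesssim1$. The gain $K$ of $W$ stabilizes every plant in the polytope, with $J(K)\le\langle R,W\rangle$.
\end{lemma}

\begin{proof}
We have $\|W\|\le\Tr W\le b:=\alpha\|R^{-1}\|_2$. For a unit vector $x$, the inequality $x^\top\Theta_1(W)x\le0$ and Cauchy-Schwarz for the form $W$ give
\[
\lambda_{\min}(\Sigma)\le2\left|x^\top[A_1\ \ {-B_{2,1}}]\,W\begin{bmatrix}x\\0\end{bmatrix}\right|\le2L\sqrt b\,\sqrt{x^\top Xx}.
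\]
This bounds $X^{-1}$ and hence $YX^{-1}$. Next, $0\preceq-\Theta_i(W)\preceq\Sigma-\Theta_i(W)\preceq2LbI$, and $\|R_x\|\le\Tr R_x\le\alpha\|X^{-1}\|_2$.

The last claim is classical \cite{GBP}. A convex combination of the constraints gives $(A-B_2K)X+X(A-B_2K)^\top+\Sigma\preceq0$. Thus the closed loop is stable and $W_c\preceq X$. The bound on $J$ follows from $Z\succeq KXK^\top$.
\end{proof}

\subsection{DFT-LQ Formulation}

For a topology $\omega$, let $\Pi_\omega W=(X_{\rm u},Y_{\omega^c})$. The DFT-LQ program is the SDP
\begin{equation}\label{eq:DFT}
v^\infty_\omega=\min\{\langle R,W\rangle:\ W\in\mathscr C,\ \Pi_\omega W=0\}.
\end{equation}
We call $\omega$ \emph{feasible} if \eqref{eq:DFT} has a feasible point.

\section{Penalty Function Framework and PALM Algorithm}

Let $\mathcal AW=(X_{\rm u},Y)$ and $\mathcal BP=(0,-P)$ for $P\in\mathbb R^{m\times n}$. Both operators have norm one. Given $\rho>0$, the penalized problem is to minimize
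\begin{equation}\label{eq:pen}
F(W,P)=f(W)+g(P)+H(W,P),
\end{equation}
where
\[
f(W)=\langle R,W\rangle+\iota_{\mathscr D}(W),\qquad g(P)=\gamma|\supp P|,\qquad H(W,P)=\tfrac\rho2\|\mathcal AW+\mathcal BP\|^2.
\]
We consider two choices of $\mathscr D$, and assume that the chosen set is nonempty.
\begin{itemize}
\item The \emph{soft splitting} has $\mathscr D=\mathscr C$. This is the problem of \cite{FLN}.
\item The \emph{hard splitting} has $\mathscr D=\mathscr C_{\rm d}$. The proximal step for $f$ is then a convex quadratic SDP of the same kind, with the unknowns $X_{\rm o}$ deleted.
\end{itemize}
In both cases PALM is the iteration
\begin{equation}\label{eq:PALM}
\begin{aligned}
P_{k+1}&\in\mathbf{prox}_{g/\mu}\big(P_k-\mu^{-1}\nabla_PH(W_k,P_k)\big),\\
z_{k+1}&=\mathbf{prox}_{f/\beta}\big(W_k+\beta^{-1}u_k\big),\\
W_{k+1}&=W_k-\tau^{-1}\big(\nabla_WH(W_k,P_{k+1})+u_k+\beta(W_k-z_{k+1})\big),\\
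u_{k+1}&=u_k+\sigma\beta(W_{k+1}-z_{k+1}),
\end{aligned}
\end{equation}
where $\mathbf{prox}_h(x)=\operatorname{argmin}_y\{h(y)+\frac12\|y-x\|^2\}$.

\subsection{Subproblem on a Fixed Topology}

Define
\[
\phi^\rho_\omega(W)=f(W)+\tfrac\rho2\|\Pi_\omega W\|^2,\qquad v^\rho_\omega=\min\phi_\omega^\rho\le v_\omega^\infty.
\]
The function $\phi^\rho_\omega$ is convex with compact sublevel sets. In statements about $\phi_\omega^\rho$ we allow $\rho=\infty$, meaning problem \eqref{eq:DFT}. In that case $\Pi_\omega W=0$ on the domain, and terms with a factor $\rho$ or $1/\rho$ are read as zero.

For finite $\rho$, define on the subspace $\{(W,P):P=P_\omega\}$ the convex function
\begin{equation}\label{eq:Fomega}
F_\omega(W,P)=f(W)+H(W,P)+\gamma|\omega|=\phi^\rho_\omega(W)+\tfrac\rho2\|P-Y_\omega\|^2+\gamma|\omega|.
\end{equation}
Its minimum is $F_\omega^*=v_\omega^\rho+\gamma|\omega|$.

\begin{lemma}\label{lem:local}
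A minimizer $(W^*,P^*)$ of $F_\omega$ is a local minimizer of $F$. It is strict if it is the only minimizer of $F_\omega$. The same relation holds between \eqref{eq:DFT} and \eqref{eq:SF}.
\end{lemma}

\begin{proof}
The argument is standard; compare \cite{Lu,FLN2}. Near $(W^*,P^*)$ we have $\supp P\supseteq\supp P^*$. If the supports agree, then $F(W,P)-F(W^*,P^*)=F_\omega(W,P)-F_\omega^*$. Otherwise $g$ increases by at least $\gamma$, while $f+H$ decreases by less than $\gamma$ by lower semicontinuity. For \eqref{eq:SF}, use $Y$ in place of $P$.
\end{proof}

In the rest of this section $W^*$ is a minimizer of $\phi^\rho_\omega$, and $v_\omega^\rho\le\alpha$. We put
\[
K=Y^*(X^*)^{-1},\qquad\bar A_i=A_i-B_{2,i}K,\qquad\mathcal T_i(T)=\bar A_iT+T\bar A_i^\top.
\]
To each $W\in\mathscr C$ we associate
\[
E=Y-KX,\qquad\Gamma=Z-KY^\top-YK^\top+KXK^\top .
\]
Since $\Gamma-EX^{-1}E^\top=Z-YX^{-1}Y^\top$, we have $\Gamma\succeq EX^{-1}E^\top$.

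\begin{lemma}\label{lem:kkt}
We have $Z^*=KX^*K^\top$. There exist $N_i\succeq0$ with $N_i\Theta_i(W^*)=0$, a symmetric $\Lambda_X$ with $(\Lambda_X)_{\rm d}=0$, and $\Lambda_Y$ with $(\Lambda_Y)_\omega=0$, such that
\begin{align}
\sum_i(\bar A_i^\top N_i+N_i\bar A_i)+R_x+K^\top R_uK+\Lambda_X+\tfrac12(K^\top\Lambda_Y+\Lambda_Y^\top K)&=0,\label{eq:kkt1}\\
2R_uK-2\sum_iB_{2,i}^\top N_i+\Lambda_Y&=0.\label{eq:kkt2}
\end{align}
For finite $\rho$ we have $\Lambda_Y=\rho Y^*_{\omega^c}$ and, in the soft splitting, $\Lambda_X=\frac\rho2X^*_{\rm o}$. These relations imply
\begin{equation}\label{eq:mult}
\sum_i\Tr N_i+\|\Lambda_X\|+\|\Lambda_Y\|\lesssim1
\end{equation}
and, for all $W\in\operatorname{dom}\phi_\omega^\rho$,
\begin{equation}\label{eq:gap}
\phi^\rho_\omega(W)-\phi^\rho_\omega(W^*)=\langle R_u,\Gamma\rangle+\sum_i\langle N_i,-\Theta_i(W)\rangle+\tfrac\rho2\|\Pi_\omega(W-W^*)\|^2 .
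\end{equation}
\end{lemma}

\begin{proof}
Minimizing over $Z$ gives $Z=YX^{-1}Y^\top$. It replaces $\langle R,W\rangle$ by
\[
j(X,Y)=\langle R_x,X\rangle+\Tr(R_uYX^{-1}Y^\top),
\]
which is smooth and convex for $X\succ0$. Its gradient at $(X^*,Y^*)$ is $(R_x-K^\top R_uK,\,2R_uK)$.

The point $2W^*$ satisfies any linear equality constraints present, and $\Theta_i(2W^*)=2\Theta_i(W^*)-\Sigma\prec0$. So Slater's condition holds. The KKT conditions are complementarity, \eqref{eq:kkt2}, and
\begin{equation}\label{eq:kkt0}
R_x-K^\top R_uK+\sum_i(A_i^\top N_i+N_iA_i)+\Lambda_X=0.
\end{equation}
Here each of $\Lambda_X,\Lambda_Y$ is the gradient of a penalty term or the multiplier of the corresponding equality constraint. Substituting $A_i=\bar A_i+B_{2,i}K$ and using \eqref{eq:kkt2} shows that \eqref{eq:kkt0} is equivalent to \eqref{eq:kkt1}.

Now $\langle R,W\rangle=\langle R_u,\Gamma\rangle+\langle R_x-K^\top R_uK,X\rangle+2\langle R_uK,Y\rangle$. Inserting \eqref{eq:kkt0} and \eqref{eq:kkt2}, we get
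\[
\langle R,W\rangle+\rho\langle\Pi_\omega W^*,\Pi_\omega W\rangle=\langle R_u,\Gamma\rangle+\sum_i\langle N_i,\Sigma-\Theta_i(W)\rangle .
\]
At $W=W^*$ this reads $\sum_i\langle N_i,\Sigma\rangle=\langle R,W^*\rangle+\rho\|\Pi_\omega W^*\|^2\le2\alpha$, which bounds $\sum_i\Tr N_i$. Equations \eqref{eq:kkt2} and \eqref{eq:kkt0}, with Lemma \ref{lem:bounds}, then bound $\Lambda_Y$ and $\Lambda_X$. Subtracting the identity at $W^*$ from the identity at $W$ and completing the square gives \eqref{eq:gap}.
\end{proof}

\subsection{Quadratic Growth}

The first term of \eqref{eq:gap} controls the gain. It does not control $X$, and the multipliers $N_i$ in the second term may have low rank. The following notion supplies what is missing.

\begin{definition}
A \emph{certificate} for $K$ is a block-diagonal matrix $S\succ0$ such that $\bar A_i^\top S+S\bar A_i\preceq0$ for all $i\in[M]$.
\end{definition}

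\begin{theorem}\label{thm:qg}
Let $\rho\in(0,\infty]$, and suppose that the gain of a minimizer $W^*$ of $\phi_\omega^\rho$ has a certificate $S$. Then $W^*$ is the only minimizer, and every $W$ with $\phi_\omega^\rho(W)\le\alpha$ satisfies
\[
\|W-W^*\|^2\lesssim\kappa(S)^2\,(1+1/\rho)\,\big(\phi^\rho_\omega(W)-v^\rho_\omega\big).
\]
\end{theorem}

\begin{proof}
Let $G=\phi^\rho_\omega(W)-v^\rho_\omega\le\alpha$ and $\eta=\sqrt{(1+1/\rho)G}$. Write $X-X^*=\Delta+\Delta'$, where $\Delta=(X-X^*)_{\rm d}$.

\emph{Step 1: estimates that do not use $S$.} All terms of \eqref{eq:gap} are nonnegative, so each is at most $G$. The first term gives $\|\Gamma\|\le\Tr\Gamma\lesssim G\le\sqrt{\alpha G}$ and $\|E\|^2\le\|X\|_2\Tr\Gamma\lesssim G$. Together with the third term, this yields
\begin{equation}\label{eq:easy}
\|\Gamma\|+\|E\|+\|\Delta'\|+\|(Y-Y^*)_{\omega^c}\|\lesssim\eta .
\end{equation}
For $N,V\succeq0$, the factorization $NV=N^{1/2}(N^{1/2}V^{1/2})V^{1/2}$ gives $\|NV\|^2\le(\Tr N)\langle N,V\rangle\|V\|_2$. Apply this with $V=-\Theta_i(W)$ and sum using Cauchy-Schwarz. By Lemma \ref{lem:bounds}, \eqref{eq:mult} and the second term of \eqref{eq:gap}, we obtain $\sum_i\|N_i\Theta_i(W)\|\lesssim\eta$. Moreover,
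\begin{equation}\label{eq:expand}
\begin{aligned}
\Theta_i(W)-\Theta_i(W^*)&=\mathcal T_i(\Delta)+\mathcal T_i(\Delta')-B_{2,i}E-E^\top B_{2,i}^\top,\\
Y-Y^*&=K\Delta+K\Delta'+E .
\end{aligned}
\end{equation}
Since $N_i\Theta_i(W^*)=0$, it follows that
\begin{equation}\label{eq:resid}
\Big\|\sum_iN_i\mathcal T_i(\Delta)\Big\|+\|(K\Delta)_{\omega^c}\|\lesssim\eta .
\end{equation}

\emph{Step 2: the left side of \eqref{eq:resid} controls $\Delta$.} Expanding $\mathcal T_i$ and using cyclicity of the trace gives
\begin{equation}\label{eq:trace}
2\Tr\big(N_i\mathcal T_i(\Delta)S\Delta\big)
=\big\langle\bar A_i^\top N_i+N_i\bar A_i,\ \Delta S\Delta\big\rangle
+\big\langle\Delta N_i\Delta,\ \bar A_i^\top S+S\bar A_i\big\rangle .
\end{equation}
The last term is nonpositive because $S$ is a certificate. The matrix $\Delta S\Delta$ is positive semidefinite and block diagonal. Hence $\langle K^\top R_uK,\Delta S\Delta\rangle\ge0$ and $\langle\Lambda_X,\Delta S\Delta\rangle=0$. By \eqref{eq:module},
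\[
\langle\Lambda_Y,K\Delta S\Delta\rangle=\langle\Lambda_Y,(K\Delta)_{\omega^c}S\Delta\rangle .
\]
Summing \eqref{eq:trace} over $i$ and substituting \eqref{eq:kkt1}, we therefore get
\[
\langle R_x,\Delta S\Delta\rangle\le-2\Tr\Big(\sum_iN_i\mathcal T_i(\Delta)S\Delta\Big)-\langle\Lambda_Y,(K\Delta)_{\omega^c}S\Delta\rangle\lesssim\eta\,\|S\|_2\|\Delta\| .
\]
The left side is at least $\lambda_{\min}(R_x)\lambda_{\min}(S)\|\Delta\|^2$. Thus $\|\Delta\|\lesssim\kappa(S)\eta$.

By \eqref{eq:easy} and \eqref{eq:expand}, the same bound holds for $X-X^*$ and $Y-Y^*$. It then holds for
\[
Z-Z^*=\Gamma+K(Y-Y^*)^\top+(Y-Y^*)K^\top-K(X-X^*)K^\top .
\]
Uniqueness is the case $G=0$.
\end{proof}

The next lemma shows that a certificate comes for free in the cases of interest.

\begin{lemma}\label{lem:cert}
There is an absolute constant $d$ such that the following holds with $\rho_0(\alpha)=\chi^d$. Let $W^*$ minimize $\phi_\omega^\rho$, with $v^\rho_\omega\le\alpha$.
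\begin{itemize}
\item[(a)] If the splitting is hard, or if $\rho_0(\alpha)\le\rho\le\infty$, then $S=(X^*_{\rm d})^{-1}$ is a certificate for $K$, and $\kappa(S)\lesssim1$.
\item[(b)] If $\rho_0(\alpha)\le\rho<\infty$, then \eqref{eq:DFT} has a feasible point $\widehat W$ with gain $Y^*_\omega(X^*_{\rm d})^{-1}$ and $\langle R,\widehat W\rangle-v^\rho_\omega\lesssim1/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The eigenvalues of $X^*_{\rm d}$ lie between the extreme eigenvalues of $X^*$, so $\kappa(S)\lesssim1$. We have
\[
\mathcal T_i(X^*_{\rm d})=\Theta_i(W^*)-\Sigma-\mathcal T_i(X^*_{\rm o})\preceq-\Sigma-\mathcal T_i(X^*_{\rm o}).
\]
If the splitting is hard or $\rho=\infty$, then $X^*_{\rm o}=0$. Otherwise $\|X^*_{\rm o}\|=2\|\Lambda_X\|/\rho\lesssim1/\rho$. Since $\|\bar A_i\|_2\lesssim1$, the right side is negative semidefinite once $d$ is large enough. Multiplying by $S$ on both sides proves (a).

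(b) Let $(\widehat X,\widehat Y)=(X^*_{\rm d},Y^*_\omega)$. By Lemma \ref{lem:kkt}, its distance from $(X^*,Y^*)$ is $\lesssim1/\rho$. Hence the value of each $\Theta_i$ at $(\widehat X,\widehat Y)$ is $\preceq\varepsilon\Sigma$, where $0\le\varepsilon\lesssim1/\rho$. Enlarge $d$ so that $\varepsilon\le1/2$, and put
\[
\widehat W=\frac1{1-\varepsilon}\begin{bmatrix}\widehat X&\widehat Y^\top\\ \widehat Y&\widehat Y\widehat X^{-1}\widehat Y^\top\end{bmatrix}\succeq0.
\]
Then $\Pi_\omega\widehat W=0$ and $\Theta_i(\widehat W)\preceq(\varepsilon\Sigma-\Sigma)/(1-\varepsilon)+\Sigma=0$. The cost of $\widehat W$ is $j(\widehat X,\widehat Y)/(1-\varepsilon)$. On the segment from $(X^*,Y^*)$ to $(\widehat X,\widehat Y)$ we have $\|X^{-1}\|_2+\|Y\|\lesssim1$, so $\|\nabla j\|\lesssim1$. Since $j(X^*,Y^*)\le v_\omega^\rho\le\alpha$, the cost bound follows.
\end{proof}

\begin{corollary}\label{cor:exact}
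For every feasible topology $\omega$, problem \eqref{eq:DFT} has a unique solution $W^*$. Its feasible points of cost at most $\alpha$ satisfy
\[
\|W-W^*\|^2\lesssim\langle R,W\rangle-v^\infty_\omega .
\]
These solutions are exactly the local minimizers of \eqref{eq:SF}. In particular, \eqref{eq:SF} has at most $2^{st}$ local minimizers, and all are strict.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:qg} and Lemma \ref{lem:cert}(a) with $\rho=\infty$, and then Lemma \ref{lem:local}. Conversely, a local minimizer of \eqref{eq:SF} is a local minimizer of the convex problem \eqref{eq:DFT} with $\omega=\supp Y$, and therefore solves it.
\end{proof}

\section{Convergence Analysis}

From now on $\rho$ is finite. Put
\[
a_1=\tau-\frac{\beta+\rho}2,\qquad a_2=\frac{\mu-\rho}2,\qquad\vartheta=\sigma|\tau-\beta| .
\]
We require
\begin{equation}\label{eq:param}
0<\sigma\le1,\qquad a_1>0,\qquad a_2>0,\qquad\ell:=\frac{(\rho+2\vartheta)^2}{a_1}+\frac{\rho^2}{a_2}<\sigma\beta .
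\end{equation}
The symbols $c_1,c_2,c_3$ denote positive constants that depend only on $\sigma$, $\mu/\rho$, $\beta/\rho$ and $\tau/\rho$.

\begin{remark}
The parameter rule of \cite[Lemma 4]{FLN} implies $2\tau>\beta$, $a_1>8(\sigma\tau+\rho)^2/(\sigma\beta)$ and $a_2>8\rho^2/(\sigma\beta)$. Then $\vartheta\le\sigma\tau$ and $\ell<\frac58\sigma\beta$, so \eqref{eq:param} holds. That rule forces $\sigma<1/24$ and $\beta>32\rho$, whereas \eqref{eq:param} also admits $\sigma=1$ and $\mu=\beta=\tau=3\rho$.
\end{remark}

\begin{remark}
The analysis has three steps, related to earlier work as follows.
\begin{itemize}
\item \textbf{Step 1: Descent.} Lemma \ref{lem:descent} uses the type of merit function introduced in \cite{BCN}, with tighter weights and an additional lower bound for each topology.
\item \textbf{Step 2: Identification and Finite Length.} The topology changes finitely often, as is usual for hard thresholding \cite{Lu}. Finite length then follows by the argument of \cite{AB,BST}.
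\item \textbf{Step 3: Linear Rate.} Theorem \ref{thm:qg} replaces the unknown exponent by $1/2$.
\end{itemize}
\end{remark}

Write $\delta W_k=W_k-W_{k-1}$, and similarly for the other variables. Let $\omega_k=\supp P_k$, $\zeta_k=(z_k,P_k)$ and
\[
e_k=\rho\big(\|\delta W_k\|^2+\|\delta P_k\|^2+\|\delta z_k\|^2\big)+\rho^{-1}\|\delta u_k\|^2 .
\]
A starting point is \emph{consistent} if $W_0=z_0\in\mathscr D$ and $u_0=-\nabla_WH(W_0,P_0)$.

\begin{lemma}\label{lem:descent}
Under \eqref{eq:param}, there are real numbers $\Psi_k$ such that for all $k\ge1$:
\begin{itemize}
\item[(a)] $\Psi_{k+1}+c_1e_{k+1}\le\Psi_k$;
\item[(b)] $|\Psi_k-F(\zeta_k)|\le c_2e_k$ and $\|u_k+\nabla_WH(W_k,P_k)\|^2\le c_2\rho e_k$;
\item[(c)] some $\xi_k\in\partial F_{\omega_k}(\zeta_k)$ satisfies $\|\xi_k\|^2\le c_2\rho e_k$;
\item[(d)] $\Psi_k\ge F^*_{\omega_k}\ge0$.
\end{itemize}
For a consistent starting point, (a) also holds at $k=0$, with $\Psi_0=F(W_0,P_0)$.
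\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:main}
Let \eqref{eq:param} hold, and run \eqref{eq:PALM} with either splitting from an arbitrary starting point.
\begin{itemize}
\item[(i)] The topology $\omega_k$ is eventually equal to some $\omega$. The iterates have finite length and converge to a KKT point $(W^*,P^*,z^*,u^*)$ of \eqref{eq:pen}. Moreover, $(W^*,P^*)$ minimizes $F_\omega$ and is a local minimizer of $F$.
\item[(ii)] If the gain of $W^*$ has a certificate, then the local minimizer is strict, and there are $b>0$ and $q\in(0,1)$ such that
\[
\|(W_k,P_k,z_k,u_k)-(W^*,P^*,z^*,u^*)\|\le b\,q^{k/2}\qquad\text{for all }k .
\]
\item[(iii)] For the hard splitting, the hypothesis of (ii) always holds. For the soft splitting, it holds whenever $\omega$ is feasible and $\rho\ge\rho_0(\alpha_*)$. Here $\alpha_*$ is the largest optimal value of \eqref{eq:DFT} over feasible topologies, so the threshold does not depend on $\gamma$ or on the starting point.
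\end{itemize}
\end{theorem}

\begin{proof}
(i) The proximal map of $g/\mu$ either keeps a block or sets it to zero. A kept nonzero block has squared norm at least $2\gamma/\mu$. Hence, for $k\ge1$,
\begin{equation}\label{eq:jump}
\omega_{k+1}\ne\omega_k\quad\Longrightarrow\quad e_{k+1}\ge2\gamma\rho/\mu .
\end{equation}
By Lemma \ref{lem:descent}(a) and (d), $\sum_ke_k<\infty$. Thus $\omega_k=\omega$ for all $k\ge k_0$. For these $k$ put
\[
\mathcal E_k=\Psi_k-F^*_\omega\ge0,\qquad G_k=F_\omega(\zeta_k)-F_\omega^* .
\]
By Lemma \ref{lem:descent}(b), these $\zeta_k$ lie in a sublevel set $\Omega$ of $F_\omega$. This set is compact and semi-algebraic, and $F_\omega$ is continuous on it.

We use the classical {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $h_1,h_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $h_2$ vanishes wherever $h_1$ does, then some positive integer power of $|h_2|$ is bounded by a multiple of $|h_1|$. It gives $\theta\in[1/2,1)$ with
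\[
\operatorname{dist}(\zeta_k,\operatorname{argmin}F_\omega)=O(G_k^{1-\theta}).
\]
By convexity, $G_k\le\|\xi_k\|\operatorname{dist}(\zeta_k,\operatorname{argmin}F_\omega)$. So $G_k^\theta=O(\sqrt{e_k})$, and Lemma \ref{lem:descent}(b) yields $\mathcal E_k^\theta=O(\sqrt{e_k})$.

If some $\mathcal E_k$ vanishes, the iterates are constant from then on. Otherwise $e_k>0$ for $k\ge k_0$, and concavity gives a constant $b'>0$ with
\[
\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta}\ge(1-\theta)\frac{c_1e_{k+1}}{\mathcal E_k^{\theta}}\ge b'\frac{e_{k+1}}{\sqrt{e_k}}\ge b'\big(2\sqrt{e_{k+1}}-\sqrt{e_k}\big).
\]
Summing gives $\sum_k\sqrt{e_k}<\infty$, so the iterates have finite length and converge.

Since $\delta u_k\to0$, we have $z^*=W^*$. Since $G_k\to0$, the point $\zeta^*=(W^*,P^*)$ minimizes $F_\omega$. By Lemma \ref{lem:local} it is a local minimizer of $F$. Lemma \ref{lem:descent}(b) and Fermat's rule in each variable give the remaining KKT conditions
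\[
u^*=-\nabla_WH(\zeta^*)\in\partial f(z^*),\qquad0\in\partial g(P^*)+\nabla_PH(\zeta^*),
\]
where $\partial g$ is the limiting subdifferential.

(ii) Apply Theorem \ref{thm:qg} at a level $\alpha\ge\max_\Omega F_\omega$. It gives $\|W-W^*\|^2\le\varkappa_0(\phi_\omega^\rho(W)-v_\omega^\rho)$ for $(W,P)\in\Omega$, with some constant $\varkappa_0$. As $P^*=Y^*_\omega$, we also have $\|P-P^*\|^2\le2\|P-Y_\omega\|^2+2\|W-W^*\|^2$. By \eqref{eq:Fomega},
\[
\|\zeta-\zeta^*\|^2\le\varkappa\,(F_\omega(\zeta)-F_\omega^*)\quad\text{on }\Omega,\qquad\varkappa=3\varkappa_0+4/\rho .
\]
Thus $\zeta^*$ is the only minimizer of $F_\omega$, and Lemma \ref{lem:local} gives strictness. For $\zeta\in\Omega$ and $\xi\in\partial F_\omega(\zeta)$, convexity gives $F_\omega(\zeta)-F^*_\omega\le\|\xi\|\|\zeta-\zeta^*\|$. Hence
\begin{equation}\label{eq:PL}
\|\zeta-\zeta^*\|\le\varkappa\|\xi\|,\qquad F_\omega(\zeta)-F_\omega^*\le\varkappa\|\xi\|^2 .
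\end{equation}
For $k>k_0$, Lemma \ref{lem:descent} now gives
\[
\mathcal E_k\le c_2(1+\varkappa\rho)e_k\le\frac{c_2}{c_1}(1+\varkappa\rho)(\mathcal E_{k-1}-\mathcal E_k),
\]
that is,
\begin{equation}\label{eq:contract}
\mathcal E_k\le q\,\mathcal E_{k-1},\qquad\frac1{1-q}=1+\frac{c_2}{c_1}(1+\varkappa\rho).
\end{equation}
Therefore $e_k\le\mathcal E_{k-1}/c_1=O(q^k)$. Summing the increments from $k$ onward proves (ii).

(iii) By (i), $W^*$ minimizes $\phi_\omega^\rho$. For the hard splitting, apply Lemma \ref{lem:cert}(a) at any level $\alpha\ge v_\omega^\rho$. For the soft splitting, apply it at level $\alpha_*$, using $v_\omega^\rho\le v_\omega^\infty\le\alpha_*$.
\end{proof}

The exponent in \cite{FLN} is that of the function
\[
\Psi(W,P,z,u,W',u')=\mathcal L(W,P,z,u)+C_0\|\nu\|^2+C_1\|W-W'\|^2,
\]
where $C_0\ge0$, $C_1>0$, $\nu=u-u'+\sigma(\tau-\beta)(W-W')$ and
\begin{equation}\label{eq:AL}
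\mathcal L(W,P,z,u)=f(z)+g(P)+H(W,P)+\langle u,W-z\rangle+\tfrac\beta2\|W-z\|^2 .
\end{equation}

\begin{corollary}
Under the hypothesis of Theorem \ref{thm:main}(ii), $\Psi$ has the Kurdyka-{\L}ojasiewicz property with exponent $1/2$ at $\mathbf X^*=(W^*,P^*,W^*,u^*,W^*,u^*)$.
\end{corollary}

\begin{proof}
Take $\mathbf X$ near $\mathbf X^*$ with $\Psi(\mathbf X)<\Psi(\mathbf X^*)+\gamma/2$. Then $\supp P=\omega$. Let $\Psi$ have a subgradient of norm $\epsilon$ at $\mathbf X$. Its components in $u'$, $W'$, $u$ and $W$ show, in turn, that $C_0\nu$, $W-W'$, $W-z$ and $u+\nabla_WH(W,P)$ are $O(\epsilon)$. Expanding $H$ around $W$ gives $\Psi(\mathbf X)=F_\omega(z,P)+O(\epsilon^2)$. The components in $z$ and $P_\omega$ give a subgradient of $F_\omega$ at $(z,P)$ of norm $O(\epsilon)$. Now \eqref{eq:PL}, on a large enough sublevel set, gives $\Psi(\mathbf X)-\Psi(\mathbf X^*)\le O(\epsilon^2)$.
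\end{proof}

Theorem \ref{thm:main} is asymptotic. From a feasible start we obtain a bound for the whole run, with no hypothesis on the limit.

\begin{theorem}\label{thm:global}
Let \eqref{eq:param} hold. Run \eqref{eq:PALM} with either splitting from $W_0=z_0\in\mathscr C_{\rm d}$, $P_0=Y_0$, $u_0=0$. Put
\[
F_0=\langle R,W_0\rangle+\gamma|\supp Y_0|,\qquad\alpha=(1+c_2/c_1)F_0,
\]
and suppose $\rho\ge\rho_0(\alpha)$. Then the following hold, with an absolute constant $d$.
\begin{itemize}
\item[(i)] For $k\ge1$, the topology changes at most $c_3F_0/\gamma$ times. Every $\omega_k$ is feasible, and $F_{\omega_k}$ has a unique minimizer $\zeta^*_k$, which is a strict local minimizer of $F$.
\item[(ii)] The iterates converge linearly. For every $\epsilon\in(0,1)$, the number of indices $k\ge1$ with $\|\zeta_k-\zeta_k^*\|>\epsilon$ is at most
\[
c_3\Big(1+\frac{F_0}\gamma\Big)\,\chi^d\rho\,\log\frac{\chi\rho}\epsilon .
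\]
\item[(iii)] At the limit, $\widehat K=P^*(X^*_{\rm d})^{-1}$ has support exactly $\omega$. It stabilizes every plant in the polytope, with $J(\widehat K)\le v_\omega^\infty+\chi^d/\rho$.
\end{itemize}
\end{theorem}

When $\sigma$ and the ratios $\mu/\rho$, $\beta/\rho$, $\tau/\rho$ are fixed, neither $\alpha$ nor $\chi$ depends on $\rho$.

\begin{proof}
The function $H$ and its gradient vanish at $(W_0,P_0)$. So the start is consistent and $\Psi_0=F_0$. Lemma \ref{lem:descent} gives $\sum_{k\ge1}e_k\le F_0/c_1$ and $F(\zeta_k)\le\alpha$. The first bound and \eqref{eq:jump} allow at most $\mu F_0/(2c_1\rho\gamma)$ changes of topology. The second gives $v^\rho_{\omega_k}\le\alpha$ for every $k\ge1$. Hence Lemma \ref{lem:cert}, Theorem \ref{thm:qg} and Lemma \ref{lem:local} prove (i). They also show that \eqref{eq:PL} holds on $\{F_{\omega_k}\le\alpha\}$ with one constant $\varkappa\lesssim1$ for all $k$.

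Linear convergence follows from Theorem \ref{thm:main}(ii). Consider a maximal interval of constant topology starting at $k_1\ge1$, and define $\mathcal E_k$ relative to that topology. By Lemma \ref{lem:descent}(d), $0\le\mathcal E_k\le F_0$ on this interval, and the derivation of \eqref{eq:contract} applies there. For $k>k_1$ in the interval,
\[
\|\zeta_k-\zeta^*_k\|^2\le\varkappa^2c_2\rho e_k\le\frac{c_2}{c_1}\varkappa^2\rho\,\mathcal E_{k-1}\le\frac{c_2}{c_1}\varkappa^2\rho F_0\,q^{k-1-k_1}.
\]
So the interval contains at most
\[
2+\frac1{1-q}\log\Big(1+\frac{c_2\varkappa^2\rho F_0}{c_1\epsilon^2}\Big)
\]
indices with error above $\epsilon$. Multiplying by the number of intervals proves (ii).

Finally, $P^*=Y^*_\omega$, and each block of $P^*$ in $\omega$ has squared norm at least $2\gamma/\mu$. Thus (iii) follows from Lemma \ref{lem:cert}(b), Lemma \ref{lem:bounds} and $v_\omega^\rho\le v_\omega^\infty$.
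\end{proof}

\section{An Example with Sublinear Convergence}

We now show that for the soft splitting, Theorem \ref{thm:main}(iii) fails without a condition on $\rho$. The plant is known and fully actuated, and the limiting topology is feasible.

\begin{example}\label{ex}
Let $n=m=s=t=3$, $M=1$, $\gamma=1$ and $\rho=2$. Let $\mathbb J=\mathbf1\mathbf1^\top$ be the all-ones matrix, and put
\[
\bar A=\begin{bmatrix}2&-2&0\\4&-3&0\\-7&0&-7\end{bmatrix},\quad A=\bar A+\tfrac13\mathbb J,\quad B_2=I,\quad R_x=\diag(1,9,13),\quad R_u=3I .
\]
There is $\Sigma\succ0$ with the following property. For all parameters satisfying \eqref{eq:param}, PALM with the soft splitting has a run that converges to a strict local minimizer with feasible topology, and $\liminf_kk\|z_k-z^*\|>0$.
\end{example}

\begin{solution}
\emph{Construction.} Let $\mathcal T(T)=\bar AT+T\bar A^\top$ and $\Delta_0=\diag(2,1,-1)$. With $X^*$ as below, direct calculation gives
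\[
X^*=\begin{bmatrix}4&5&7\\5&8&11\\7&11&143\end{bmatrix},\quad
-\mathcal T(X^*)=\begin{bmatrix}4&5&85\\5&8&117\\85&117&2100\end{bmatrix},\quad
\mathcal T(\Delta_0)=\begin{bmatrix}8&6&-14\\6&-6&0\\-14&0&14\end{bmatrix}.
\]
The first two matrices are positive definite, with leading minors $4,7,895$ and $4,7,1594$. The third is indefinite and annihilates $\mathbf1$. Hence $\mathcal T(\Delta_0)=h\tilde h^\top+\tilde hh^\top$ for some basis $h,\tilde h$ of $\mathbf1^\perp$. Rescale $h$ and $\tilde h$ reciprocally so that
\[
\Sigma:=-\mathcal T(X^*)-hh^\top\succ0 .
\]
Let $\omega$ be the full topology. It is feasible: take $X=I$, $Y=aI$ and $Z=a^2I$ with $a$ large.

Put $K=\mathbb J/3$, $Y^*=KX^*$ and $Z^*=KX^*K^\top$. Then $\Theta_1(W^*)=-hh^\top$. Let $N_1=\mathbb J$, $\Lambda_X=X^*_{\rm o}$, $\Lambda_Y=0$ and $y=(1,5,7)^\top$. We have $N_1\Theta_1(W^*)=0$ and
\[
\bar A^\top\mathbf1=-y,\qquad R_uK=K^\top R_uK=\mathbb J,\qquad R_x+\mathbb J+X^*_{\rm o}=y\mathbf1^\top+\mathbf1y^\top .
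\]
So the relations of Lemma \ref{lem:kkt} hold, and with them \eqref{eq:gap}. Hence $\zeta^*=(W^*,Y^*)$ minimizes $F_\omega$.

\emph{A flat curve.} For small $r$, define $W(r)$ by
\[
X(r)=X^*+r\Delta_0,\qquad Y(r)=KX(r)+\tfrac{r^2}2\tilde h\tilde h^\top,\qquad Z(r)=Y(r)X(r)^{-1}Y(r)^\top,
\]
and let $\zeta(r)=(W(r),Y(r))$. Then $\Theta_1(W(r))=-(h-r\tilde h)(h-r\tilde h)^\top$, so $W(r)\in\mathscr C$. The last two terms of \eqref{eq:gap} vanish at $W(r)$, and therefore
\begin{equation}\label{eq:flat}
F_\omega(\zeta(r))-F^*_\omega=O(r^4).
\end{equation}

\emph{Growth across the curve.} For $x\in\mathbb R^3$ we have $\mathcal T(\diag x)\mathbf1=(\bar A-\diag y)x$. The kernel of $\bar A-\diag y$ is spanned by $(2,1,-1)^\top$. So, on diagonal matrices, the kernel of $\Delta\mapsto N_1\mathcal T(\Delta)$ is $\mathbb R\Delta_0$.

For $\zeta=(W,P)$ in a fixed sublevel set, let $G=F_\omega(\zeta)-F_\omega^*$ and $r=r(W)=\langle X-X^*,\Delta_0\rangle/6$. Step 1 of the proof of Theorem \ref{thm:qg} uses no certificate. With \eqref{eq:Fomega}, it gives
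\[
\|X-X^*-r\Delta_0\|+\|E\|+\|\Gamma\|+\|P-Y\|=O(\sqrt G).
\]
If $G=0$, then $\Theta_1(W)=-hh^\top+r(h\tilde h^\top+\tilde hh^\top)\preceq0$, which forces $r=0$. So $\zeta^*$ is the only minimizer of $F_\omega$, and it is a strict local minimizer of $F$. Since $W$ is a linear function of $(X,E,\Gamma)$, near $\zeta^*$ we also have
\begin{equation}\label{eq:across}
\|\zeta-\zeta(r)\|=O(\sqrt G+r^2).
\end{equation}

\emph{The run.} Take the consistent start with $(W_0,P_0)=\zeta(r_0)$, where $r_0>0$ is small. While the topology is full, Lemma \ref{lem:descent} and \eqref{eq:flat} show that $\mathcal E_k$, $e_k$ and $G_k$ are $O(r_0^4)$. By compactness and uniqueness of the minimizer, $\zeta_k$ and $W_k$ are then as close to $\zeta^*$ and $W^*$ as we wish, uniformly in $k$, if $r_0$ is small. All entries of $Y^*$ are at least $16/3$, whereas the threshold is $\sqrt{2/\mu}<1$. So the next $P$-step keeps every entry. By induction the topology is always full, and Theorem \ref{thm:main}(i) gives $\zeta_k\to\zeta^*$.

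Let $r_k=r(z_k)$. Convexity, \eqref{eq:flat} and \eqref{eq:across} give $G_k\le O(r_k^4)+\|\xi_k\|\,O(\sqrt{G_k}+r_k^2)$. Hence $G_k=O(r_k^4+e_k)$. By Lemma \ref{lem:descent} there is $b>0$, independent of small $r_0$, such that for all $k\ge1$
\[
\mathcal E_0\le br_0^4,\qquad\mathcal E_k\le b\,(r_k^4+\mathcal E_{k-1}-\mathcal E_k),\qquad|r_k-r_{k-1}|\le b\sqrt{\mathcal E_{k-1}} .
\]
Put $b_1=2(1+b)$ and $b_2=b\sqrt{b_1}$. We claim that $r_k>0$ and $\mathcal E_k\le b_1r_k^4$ for all $k$. This is true at $k=0$. If it holds at $k-1$, then $r_k\ge r_{k-1}(1-b_2r_{k-1})>0$, and
\[
\mathcal E_k\le\frac b{1+b}\mathcal E_{k-1}+r_k^4\le\big(2b(1-b_2r_{k-1})^{-4}+1\big)r_k^4\le b_1r_k^4,
\]
because $r_{k-1}$ is uniformly small. This proves the claim. It follows that $1/r_k\le1/r_{k-1}+2b_2$, and so
\[
\|z_k-W^*\|\ge r_k\ge\frac1{r_0^{-1}+2b_2k}.\qedhere
\]
\end{solution}

\section{Conclusion}

The block-diagonal Lyapunov structure that makes the DFT-LQ program convex also forces quadratic growth. As a result, the PALM algorithm of \cite{FLN} converges linearly from a feasible start once the penalty passes a polynomial threshold. With the hard splitting it converges linearly from every start and for every penalty. Example \ref{ex} shows that the original splitting has no such unconditional guarantee. We have not optimized the powers of $\chi$, and the effect of inexact proximal steps remains to be studied.

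\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:descent}}

\begin{proof}
The recursion for $\nu_k$ and the telescoping argument in (d) follow \cite{BCN}. Constants in $O(\cdot)$ depend only on $\sigma$, $\mu/\rho$, $\beta/\rho$ and $\tau/\rho$.

(a) Let $\mathcal L_k$ be the value of \eqref{eq:AL} at the $k$th iterate. The four updates affect it as follows.
\begin{itemize}
\item The $P$-step lowers it by at least $a_2\|\delta P_{k+1}\|^2$.
\item The $z$-step minimizes a $\beta$-strongly convex function, and lowers it by at least $\frac\beta2\|\delta z_{k+1}\|^2$.
\item The $W$-step is a gradient step on a quadratic with Hessian at most $(\beta+\rho)I$, and lowers it by at least $a_1\|\delta W_{k+1}\|^2$.
\item The $u$-step raises it by $\|\delta u_{k+1}\|^2/(\sigma\beta)$.
\end{itemize}
With $Q_k=a_1\|\delta W_k\|^2+a_2\|\delta P_k\|^2$, we get
\begin{equation}\label{eq:A1}
\mathcal L_{k+1}-\mathcal L_k\le-Q_{k+1}-\tfrac\beta2\|\delta z_{k+1}\|^2+\tfrac1{\sigma\beta}\|\delta u_{k+1}\|^2 .
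\end{equation}
Let $\nu_k=\delta u_k+\sigma(\tau-\beta)\delta W_k$. The last two lines of \eqref{eq:PALM} give
\begin{equation}\label{eq:A2}
\nu_k=-\sigma\big(u_{k-1}+\nabla_WH(W_{k-1},P_k)\big).
\end{equation}
Subtracting consecutive instances and eliminating $\delta u_k$, we find
\[
\nu_{k+1}=(1-\sigma)\nu_k+\sigma\Big(\sigma(\tau-\beta)\delta W_k-\rho\mathcal A^\top(\mathcal A\,\delta W_k+\mathcal B\,\delta P_{k+1})\Big).
\]
The large bracket has norm at most $(\rho+\vartheta)\|\delta W_k\|+\rho\|\delta P_{k+1}\|$. Define
\[
w_1=\frac{\vartheta a_1}{\rho+2\vartheta},\qquad w_2=\frac{(\rho+\vartheta)a_1}{\rho+2\vartheta},\qquad
\ell_1=\frac{\vartheta(\rho+2\vartheta)}{a_1},\qquad\ell_2=\frac{(\rho+\vartheta)^2}{w_2}+\frac{\rho^2}{a_2}.
\]
Then $w_1+w_2=a_1$, $\ell_1+\ell_2=\ell$ and $\ell_1w_1=\vartheta^2$. Convexity of the squared norm and Cauchy-Schwarz give
\begin{align*}
\|\nu_{k+1}\|^2&\le(1-\sigma)\|\nu_k\|^2+\sigma\ell_2\big(w_2\|\delta W_k\|^2+a_2\|\delta P_{k+1}\|^2\big),\\
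\|\delta u_{k+1}\|^2&\le\big(\|\nu_{k+1}\|+\vartheta\|\delta W_{k+1}\|\big)^2\le\ell\big(\ell_2^{-1}\|\nu_{k+1}\|^2+w_1\|\delta W_{k+1}\|^2\big).
\end{align*}
Put $U_k=\frac{1-\sigma}{\sigma\ell_2}\|\nu_k\|^2+w_2\|\delta W_k\|^2$. Divide the first inequality by $\sigma\ell_2$ and the second by $\ell$, and add:
\begin{equation}\label{eq:A3}
\ell^{-1}\|\delta u_{k+1}\|^2+U_{k+1}-U_k\le Q_{k+1}.
\end{equation}
Let $\lambda=\sqrt{\ell/(\sigma\beta)}\in(0,1)$ and $\Psi_k=\mathcal L_k+\lambda U_k$. Adding $\lambda$ times \eqref{eq:A3} to \eqref{eq:A1} gives
\[
\Psi_k-\Psi_{k+1}\ge(1-\lambda)\Big(Q_{k+1}+\frac{\|\delta u_{k+1}\|^2}{\lambda\sigma\beta}\Big)+\frac\beta2\|\delta z_{k+1}\|^2\ge c_1e_{k+1}.
\]
For a consistent start, set $W_{-1}=W_0$ and $u_{-1}=u_0$. Then \eqref{eq:A2} holds at $k=0$ with $\nu_0=0$. So the argument applies at $k=0$, with $\Psi_0=F(W_0,P_0)$.

(b) By \eqref{eq:A2},
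\[
u_k+\nabla_WH(W_k,P_k)=\delta u_k-\sigma^{-1}\nu_k+\rho\mathcal A^\top\mathcal A\,\delta W_k,
\]
which has norm $O(\sqrt{\rho e_k})$. Also $\|W_k-z_k\|=\|\delta u_k\|/(\sigma\beta)=O(\sqrt{e_k/\rho})$. Expanding $H$ around $W_k$ gives
\[
\mathcal L_k-F(\zeta_k)=\langle u_k+\nabla_WH(W_k,P_k),W_k-z_k\rangle-\tfrac\rho2\|\mathcal A(W_k-z_k)\|^2+\tfrac\beta2\|W_k-z_k\|^2 .
\]
This expression and $U_k$ are both $O(e_k)$.

(c) Optimality in the $z$-step, combined with the $W$-step, gives
\[
-\tau\delta W_k-\nabla_WH(W_{k-1},P_k)=u_{k-1}+\beta(W_{k-1}-z_k)\in\partial f(z_k).
\]
The $P$-step gives $\big(\mu\delta P_k+\nabla_PH(W_{k-1},P_{k-1})\big)_{\omega_k}=0$. Hence $F_{\omega_k}$ has at $\zeta_k$ a subgradient $\xi_k$ with components
\begin{gather*}
\nabla_WH(z_k,P_k)-\nabla_WH(W_{k-1},P_k)-\tau\delta W_k,\\
\big(\nabla_PH(z_k,P_k)-\nabla_PH(W_{k-1},P_{k-1})-\mu\delta P_k\big)_{\omega_k}.
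\end{gather*}
Since $z_k-W_{k-1}=\delta W_k-\delta u_k/(\sigma\beta)$, both have norm $O(\sqrt{\rho e_k})$.

(d) As $f$, $g$, $H$ and $U_k$ are nonnegative,
\[
\Psi_k\ge\langle u_k,W_k-z_k\rangle=\frac{\langle u_k,\delta u_k\rangle}{\sigma\beta}\ge\frac{\|u_k\|^2-\|u_{k-1}\|^2}{2\sigma\beta}.
\]
So the partial sums of the nonincreasing sequence $\Psi_k$ are bounded below. This forces $\Psi_k\ge0$, and then $e_k\to0$ by (a).

Now fix $k$ and let $\omega=\omega_k$. Continue the iteration from step $k$ with $g$ replaced by $\gamma|\omega|+\iota_{\{P=P_\omega\}}$. This does not change $\Psi_k$. The proofs of (a), (b) and the preceding paragraph use only that $g\ge0$ and that the $P$-step is a proximal step. They therefore apply to the continued sequence, which we mark by primes. For $j>k$,
\[
\Psi_k\ge\Psi_j'\ge F_\omega(\zeta_j')-c_2e_j'\ge F_\omega^*-c_2e_j' .
\]
Letting $j\to\infty$ proves (d).
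\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHO} F. Alizadeh, J.-P. Haeberly, M. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.} 77, 1997.

\bibitem{AB} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, B. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165, 2017.

\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146, 2014.

\bibitem{BCN} R. I. Bo\c{t}, E. R. Csetnek, D.-K. Nguyen. A proximal minimization algorithm for structured nonconvex and nonsmooth problems. \emph{SIAM J. Optim.} 29, 2019.

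\bibitem{DU} L. Ding, M. Udell. A strict complementarity approach to error bound and sensitivity of solution of conic programs. arXiv:2012.00183.

\bibitem{FLN} L. Feng, X. Li, Y.-H. Ni. Nonconvex optimization framework for group-sparse feedback linear-quadratic optimal control: Penalty approach. arXiv:2507.18114.

\bibitem{FLN2} L. Feng, X. Li, Y.-H. Ni. Douglas-Rachford splitting for group-sparse feedback linear-quadratic control. arXiv:2507.19895.

\bibitem{FNZ} L. Feng, Y.-H. Ni, X. Zhang. Two-timescale optimization framework for sparse-feedback linear-quadratic optimal control. arXiv:2406.11168.

\bibitem{GBP} J. C. Geromel, J. Bernussou, P. L. D. Peres. Decentralized control through parameter space optimization. \emph{Automatica} 30, 1994.

\bibitem{LP} G. Li, T. K. Pong. Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18, 2018.

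\bibitem{LFJ} F. Lin, M. Fardad, M. R. Jovanovi\'c. Design of optimal sparse feedback gains via the alternating direction method of multipliers. \emph{IEEE Trans. Automat. Control} 58, 2013.

\bibitem{Lu} Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. \emph{Math. Program.} 147, 2014.

\bibitem{Ma} J. Ma, Z. Cheng, X. Zhang, M. Tomizuka, T. H. Lee. Optimal decentralized control for uncertain systems by symmetric Gauss-Seidel semi-proximal ALM. \emph{IEEE Trans. Automat. Control} 66, 2021.

\bibitem{MZSJ} H. Mohammadi, A. Zare, M. Soltanolkotabi, M. R. Jovanovi\'c. Convergence and sample complexity of gradient methods for the model-free linear-quadratic regulator problem. \emph{IEEE Trans. Automat. Control} 67, 2022.

\bibitem{Pataki} G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942.

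\bibitem{Sturm} J. F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 2000.

\bibitem{WPB} Y. Wu, S. Pan, S. Bi. Kurdyka-{\L}ojasiewicz property of zero-norm composite functions. arXiv:1811.04371.

\bibitem{Yang} B. Yang, X. Zhao, X. Li, D. Sun. An accelerated proximal alternating direction method of multipliers for optimal decentralized control of uncertain systems. arXiv:2304.11037.

\bibitem{YLP} P. Yu, G. Li, T. K. Pong. Kurdyka-{\L}ojasiewicz exponent via inf-projection. arXiv:1902.03635.

\end{thebibliography}

\end{document}
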